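# NEAR-LINEAR ZEROTH-ORDER SEARCH FOR NONMONOTONE DR-SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many function values are needed to reach the optimal approximation factor $(1-h)/4$ for nonmonotone DR-submodular maximization over a general convex set in $[0,1]^n$. A deterministic method, *record search*, attains this factor with no additive error from $O(n\log^2 n)$ iterations and $O(n\log^3 n)$ exact values. These bounds involve no accuracy, smoothness, Lipschitz, or conditioning parameter. In the same setting, state-aware direct search takes $O(\epsilon^{-2})$ iterations and $O(n\epsilon^{-3})$ values to reach additive error $\epsilon$, and Frank–Wolfe with finite differences takes $O(n\epsilon^{-1})$ values. We also prove that every randomized algorithm needs $\Omega(n/\log n)$ values. The main tool is an approximation certificate that remains valid when each partial derivative is observed at a different point of the search path. Under bounded-variance noise, the method keeps its iteration bound and has the optimal $\epsilon^{-2}$ dependence on accuracy.

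## 1 INTRODUCTION

Maximizing a nonnegative DR-submodular function over a convex set $\mathcal P\subseteq[0,1]^n$ models resource allocation with diminishing returns. When neither monotonicity nor down-closedness is available, approximability is governed by $h=\min_{x\in\mathcal P}\|x\|_\infty$. Du (2022) obtained the factor $(1-h)/4$, up to an additive $\epsilon$, in $O(\epsilon^{-1})$ Frank–Wolfe iterations. Mualem & Feldman (2023) showed that no subexponential algorithm improves this factor by a constant. What remains is the cost of reaching it.

Several methods reach it from function values alone. Pedramfar & Aggarwal (2024) combine gradient estimates with the non-oblivious objective of Zhang et al. (2024). State-aware direct search (SDS; Anonymous, 2027) polls that objective along feasible directions. Over polytopes of dimension $r$, it uses $O(\epsilon^{-2})$ expected iterations and $O(r\epsilon^{-3})$ exact values. Du's method with finite differences uses $O(r\epsilon^{-1})$ values. All these costs grow as a power of $1/\epsilon$. Near-linear bounds with logarithmic dependence on accuracy are known for special constraints, such as boxes (Niazadeh et al., 2018) and, for monotone set functions, cardinality constraints (Mirzasoleiman et al., 2015). We therefore ask: *over an arbitrary convex set, can the optimal factor be reached at roughly the cost of a single finite-difference gradient?*

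The answer is yes. Record search keeps a pessimistic linear model of its rate of progress and follows the model's best direction for as long as the predicted progress is delivered. When the prediction fails, bisection identifies one coefficient that is too large, and only that coefficient is lowered. A new certificate shows that coarse corrections suffice, so each coefficient is corrected only polylogarithmically often.

**Table 1:** Zeroth-order bounds for the factor $(1-h)/4$.

| Reference | Oracle | Additive error | Iterations | Values |
|---|---|---|---|---|
| Anonymous (2027) | Exact | $\epsilon$ | $O(\epsilon^{-2})$ | $O(r\epsilon^{-3})$ |
| Pedramfar & Aggarwal (2024) | Exact | $\epsilon$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Du (2022), finite differences | Exact | $\epsilon$ | $O(\epsilon^{-1})$ | $O(r\epsilon^{-1})$ |
| **Theorems 3.4 and 4.1** | Exact | **0** | $O(n\log^2n)$ | $O(n\log^3n)$ |
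| **Theorem 4.2** | Exact | 0 | – | $\Omega(n/\log n)$ |
| Anonymous (2027) | CRN | $\epsilon$ | $O(\epsilon^{-2})$ | $O(r^2\epsilon^{-4})$ |
| Pedramfar & Aggarwal (2024) | Bounded noise | $\epsilon$ | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ |
| **Theorem 4.1** | Bounded variance | $\epsilon$ | $O(n\log^2n)$ | $n^{O(1)}\epsilon^{-2}$ |

CRN stands for common random numbers. Earlier bounds suppress regularity constants and, in some cases, further dimension factors.

**Contribution.**

- We prove a certificate that combines partial derivatives observed at different times (Lemma 3.2).
- We obtain the exact factor $(1-h)/4$ deterministically from $O(n\log^3n)$ values, and show that this count is optimal up to logarithms.
- We show that the method tolerates oracle errors, which gives the optimal exponent of $\epsilon$ under bounded-variance noise.

These results concern the nonmonotone general regime of SDS. We do not treat its monotone regime or its down-closed regime, where Aggarwal & Du (2026) have raised the factor $e^{-1}$ to $2\sqrt3-3$. Our bounds use the ambient dimension $n$ rather than $r$, and our queries lie in the cube but may be infeasible.

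The potential-based analysis follows the Lyapunov viewpoint of Du (2022). Reusing old marginal values goes back to lazy greedy (Minoux, 1978), and geometric thresholds to Badanidiyuru & Vondrák (2014). The new ingredients are the certificate and the doubling rule it permits.

**Organization.** Section 2 sets up the problem and the potential. Section 3 presents the certificate, the algorithm, and the main theorem. Section 4 gives the subroutines and the upper and lower bounds on function values. Proofs are in the appendices.

## 2 PRELIMINARY

**Problem setting.** Let $n\ge2$, and let $f:[0,1]^n\to\mathbb R_{\ge0}$ be continuously differentiable and DR-submodular, so that $\nabla f(x)\ge\nabla f(x')$ whenever $x\le x'$. The set $\mathcal P\subseteq[0,1]^n$ is nonempty, compact, and convex, and $\mathrm{OPT}=\max_{\mathcal P}f$. We can optimize linear functions over $\mathcal P$ and know a point $\underline x\in\mathcal P$ with $\|\underline x\|_\infty=h$. For a polytope, both tasks are linear programs. We assume $h<1$, since otherwise the guarantee is trivial.

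Put $u_i=\max_{y\in\mathcal P}y_i$, and fix at zero any coordinate with $u_i=0$. Averaging one maximizer for each coordinate gives a point $c\in\mathcal P$ with $c\ge u/n$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, componentwise for vectors.

We use two standard facts (see Bian et al., 2017). For $x\le x'$ in the cube and $\alpha\in[0,1]$,

$$\langle\nabla f(x'),x'-x\rangle\le f(x')-f(x)\le\langle\nabla f(x),x'-x\rangle, \tag{1}$$

$$\mathbf 1-x'\ge\alpha(\mathbf 1-x)\quad\Longrightarrow\quad f(x')\ge\alpha f(x). \tag{2}$$

The first expresses concavity along nonnegative directions. For the second, when $\alpha<1$, extend the segment to $x+(x'-x)/(1-\alpha)$. This point lies in the cube, so concavity and nonnegativity give the claim.

**Value oracle models.** An *$\eta$-accurate oracle* returns $\tilde f(x)$ with $|\tilde f(x)-f(x)|\le\eta$, where $\eta\ge0$ is known. The errors may be adversarial. Answers are stored, so a repeated point receives the same value. The exact oracle is the case $\eta=0$. A *bounded-variance oracle* returns independent unbiased observations of variance at most $V$.

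**Search paths and potential.** A *search path* is a continuous piecewise linear curve $s(t)$, $t\in[0,1]$, with $s(0)=0$ and velocities in $\mathcal P$. Define

$$x(t)=\frac{\underline x+s(t)}2,\qquad \sigma(t)=\frac{2-h-t}2,\qquad \Psi(t)=\frac{2f(x(t))}{\sigma(t)}.$$

Then $x(1)\in\mathcal P$ and $f(x(1))=\frac{1-h}4\Psi(1)$. The goal is therefore $\Psi(1)\ge\mathrm{OPT}$.

Every coordinate of $\mathbf 1-x(t)$ is at least $\sigma(t)$ and decreases no faster than $\sigma$. Hence

$$\mathbf 1-x(t')\ge\frac{\sigma(t')}{\sigma(t)}\,(\mathbf 1-x(t)),\qquad t\le t'. \tag{3}$$

By (2), $\Psi$ is nondecreasing along every search path.

Define the *benefit*, *harm*, and *reserve* by

$$p(t)=\frac{\nabla f(x(t))^+}{\sigma(t)},\qquad q(t)=\frac{\nabla f(x(t))^-}{\sigma(t)},\qquad \rho(t)=\frac{f(x(t))}{\sigma(t)^2}-\langle q(t),u\rangle.$$

The vector $q(t)$ is nondecreasing. Applying (1) after raising each coordinate with negative derivative by $\sigma$ gives $\sigma^2\|q\|_1\le f$, so $\rho\ge0$. When the velocity is $v$,

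$$\dot\Psi=\langle p,v\rangle+\langle q,u-v\rangle+\rho, \tag{4}$$

and all three terms are nonnegative.

## 3 RECORD SEARCH AND ITERATION COMPLEXITY

### 3.1 Why Records?

The usual analysis compares $\mathrm{OPT}$ with one gradient at one point, so all coordinates must be refreshed together. Our certificate lets each benefit coefficient come from its own earlier time.

**Definition 3.1 (Record).** A vector $m$ is a *record at time $t$* if for every $i$ there is a time $\tau_i\le t$ such that

$$m_i\ge p_i(\tau_i)\left(1-\frac{s_i(\tau_i)}{2u_i}\right).$$

**Lemma 3.2 (Record certificate).** *If $m$ is a record at time $t$, then every $y\in\mathcal P$ satisfies*

$$f(y)\le\langle m,y\rangle+\sigma(t)\big(\langle q(t),u-y\rangle+\rho(t)\big). \tag{5}$$

Comparing (4) and (5) explains why coarse corrections are affordable. Let $y$ be optimal, and suppose the record decreases over time. While $\langle m,y\rangle$ exceeds $\mathrm{OPT}$, the search gains faster than necessary. Once it falls below $\mathrm{OPT}$, harm and reserve must cover the shortfall in (5). They carry the factor $\sigma<1$ there but have full weight in (4), so they more than cover it.

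Each decrease of $\langle m,y\rangle$ thus comes with a proportional surplus, either before or after it. This surplus pays for lowering a coefficient by *twice* its certified decrease. The factor $1-s_i/(2u_i)$ supplies a further small gain that removes the additive error.

### 3.2 Algorithm and Iteration Complexity

Let $\kappa_0>0$ be a sufficiently small absolute constant, and set

$$\theta=0.99,\qquad \kappa=\frac{\kappa_0}{n^3},\qquad K=\left\lceil\frac{\log(n^2/\kappa^2)}{\log(1/\theta)}\right\rceil,$$

$$B=(n+1)K+2,\qquad S=\lceil\kappa^{-2}\rceil,\qquad \xi=\frac1{50000\,nB}.$$

As $\kappa_0\to0$, the ratio $\kappa/\xi$ tends to zero uniformly in $n$. In particular, we may assume $B\le1/\kappa$.

Split $[\kappa,1-\kappa]$ into consecutive *epochs* $[t_k,t_{k+1}]$ of lengths $\ell_k$, for $k=-K,\dots,K$. With $w_k=w_0\theta^{|k|}$, take

$$\ell_k=w_k\quad(k\ne0),\qquad \ell_0=\frac{w_0}{1+\xi},$$

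where $w_0$ is determined by $\sum_k\ell_k=1-2\kappa$. Epoch $k$ consists of $S$ *grid steps*, each of duration $\delta=\ell_k/S$.

Within an epoch the algorithm holds a model $(\hat m,\hat q,\hat\rho)$. For a grid step with velocity $v$ ending at $s'$, put $\hat p_i=\hat m_i(1+s_i'/(2u_i))$. The *quota* of that step is

$$\delta\big(\langle\hat p,v\rangle+\langle\hat q,u-v\rangle+\hat\rho\big)-\frac{32n\eta}{\kappa}. \tag{6}$$

Quotas require no oracle calls. The *balance* $\Gamma(j)$ of the next $j$ grid steps along $v$ is $(1+\kappa)$ times the increase of $\tilde\Psi=2\tilde f/\sigma$ over those steps, minus their total quota. Evaluating it takes at most two values, and $\Gamma(0)=0$.

**Algorithm 1: Record search**

1. Move with velocity $c$ until time $\kappa$. Set $m_i^{-K}=2(\tilde f(x(\kappa))+\eta)/(\sigma(\kappa)\kappa c_i)$.
2. For $k=-K,\dots,K$:
   - Set $m^{k+1}=m^k$, $\hat m=(1-2^{-K})m^k$, and $\hat\rho=(\tilde f(x(t_k))+\eta)/\sigma(t_k)^2$.
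   - Take one grid step with velocity $c$, obtaining $\hat q=\hat q^k$ from PROBE.
   - Repeat the following *iteration* until time $t_{k+1}$.
     - Choose $v\in\mathcal P$ maximizing $\lambda(v)=\langle\hat m,v\rangle+\theta(\langle\hat q,u-v\rangle+\hat\rho)$.
     - If the balance of the whole remaining epoch is nonnegative, take and *accept* all its steps, ending the epoch.
     - Otherwise, find $j$ with $\Gamma(j)\ge0>\Gamma(j+1)$ by bisection. Take $j+1$ steps. The first $j$ are *accepted* and the last has *failed*. Run DIAGNOSE on the failed step.
     - If it returns a coordinate $i$, set $m_i^{k+1}\leftarrow\hat m_i$ and then $\hat m_i\leftarrow2\hat m_i-m_i^k$.
     - If it returns "reserve", set $\hat\rho\leftarrow\theta\hat\rho$. On the $(K+1)$-st such return in the epoch, set $\hat\rho\leftarrow0$ instead.
3. Move with velocity $c$ until time $1$, and output $x(1)$.

Bisection only maintains two indices of opposite signs, so $\Gamma$ need not be monotone. The two subroutines are constructed in Section 4 and have the following guarantees.

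**Proposition 3.3 (Subroutine reliability).**

*(a) In epoch $k$, PROBE uses at most $n+1$ values and returns $\hat q\ge0$ with $\hat q\le q(t)$ for all $t\ge t_k+\delta$. For $t\le t_k$ and $y\in\mathcal P$,*

$$\langle q(t)-\hat q,u-y\rangle\le\frac{16n^2\eta}{\kappa\delta}.$$

*(b) On a failed step ending at time $t'$, DIAGNOSE uses $O(\log n)$ values. If it returns $i$, then $\hat m_i>0$ and $p_i(t')<\hat p_i$. If it returns "reserve", then $\rho(t')<\hat\rho$.*

**Theorem 3.4 (Iteration complexity and approximation).** *With an $\eta$-accurate oracle, Algorithm 1 performs $O(n\log^2n)$ iterations and returns $\hat x\in\mathcal P$ such that*

$$f(\hat x)\ge\frac{1-h}4\,\mathrm{OPT}-Cn^{12}\eta.$$

*All constants are absolute. In particular, exact values give $f(\hat x)\ge\frac{1-h}4\mathrm{OPT}$.*

The proof, in Appendix B, bounds the gain in each epoch by the value of its final model at an optimum. It then sums these bounds using Lemma 3.2.

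## 4 CONSTRUCTIONS AND VALUE-ORACLE COMPLEXITY

**PROBE.** Starting at $x(t_k)$, raise the coordinates one at a time, coordinate $i$ by $\delta c_i/2$. Let $\tilde D_i$ be the resulting change in $\tilde f$, divided by $\delta c_i/2$. Return

$$\hat q_i=\frac1{\sigma(t_k)}\left(\tilde D_i+\frac{4\eta}{\delta c_i}\right)^-.$$

**DIAGNOSE.** Suppose the failed step goes from $x$ to $x'=x+\delta v/2$, and let $\sigma'$ be the value of $\sigma$ at its end. With $A_j=\{i\le j:\hat m_i>0\}$, define

$$Z(j)=\tilde f\Big(x+\frac\delta2\sum_{i\in A_j}v_ie_i\Big)-\tilde f(x)-\sum_{i\in A_j}\Big(\frac{\delta\sigma'}2\hat p_iv_i-2\eta\Big).$$

If $Z(n)\ge0$, return "reserve". Otherwise, since $Z(0)=0$, bisection finds an index $i$ with $Z(i-1)\ge0>Z(i)$. Return $i$.

**Value-oracle complexity.** Each iteration uses one linear optimization and $O(\log S+\log n)=O(\log n)$ values. All probes together use $O(n\log n)$ values.

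**Theorem 4.1 (Upper bounds).** *With an exact oracle, $O(n\log^3n)$ values suffice to attain $\frac{1-h}4\mathrm{OPT}$ deterministically. With a bounded-variance oracle, $\frac{1-h}4\mathrm{OPT}-\epsilon$ is attained with probability at least $1-\beta$ using $O(n\log^2n)$ iterations and*

$$n^{O(1)}\,(1+V\epsilon^{-2})\log(2/\beta)$$

*observations.*

The stochastic statement needs no correlation between observations. It covers the CRN oracle of SDS whenever a variance bound is available at one point. Its polynomial in $n$ is large, so it improves the stochastic value bound of SDS only in $\epsilon$.

**Theorem 4.2 (Lower bounds).** *Fix $h\in[0,1)$. For every sufficiently large $n$ there is a polytope with parameter $h$ on which the following hold, even for nonnegative linear objectives. A randomized algorithm that attains $\frac{1-h}4\mathrm{OPT}$ with probability at least $1/2$ needs $\Omega(n/\log n)$ exact values. One that attains $\frac{1-h}4\mathrm{OPT}-\epsilon$ with probability at least $1/2$ needs $\Omega(V\epsilon^{-2})$ bounded-variance observations. The implied constants depend only on $h$.*

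Both theorems are proved in Appendix D.

## 5 CONCLUSION

The exact-value complexity of the optimal factor $(1-h)/4$ over general convex sets is $n$, up to logarithmic factors. The upper bound comes from correcting one model coefficient at a time and certifying the result with derivatives observed at different points. It remains open to close the logarithmic gap, to obtain the same bound with feasible queries only, and to find the best dimension dependence under noise.

## A THE RECORD CERTIFICATE

*Proof of Lemma 3.2.* Let $N=\{i:\partial_if(x(t))<0\}$. We carry an auxiliary point $z\ge x$ along the search path from time $0$ to time $t$.

- For $i\in N$, keep $z_i=x_i+(1-x_i)y_i$ throughout.
- For $i\notin N$, keep $z_i=\max\{x_i,y_i\}$ until time $\tau_i$. At that time *release* the coordinate, and keep $z_i=x_i$ afterwards.

Simultaneous releases are performed one at a time. We track $f(z)/\sigma$.

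At time $0$, before any release, $z\ge y$ and $\mathbf 1-z\ge\sigma(0)(\mathbf 1-y)$. By (2), the tracked quantity starts at or above $f(y)$.

Between releases, $z$ is nondecreasing. Each $1-z_i$ equals $(1-x_i)(1-y_i)$, $\min\{1-x_i,1-y_i\}$, or $1-x_i$. In all three cases, (3) holds with $z$ in place of $x$. By (2), the tracked quantity does not decrease.

Releasing $i$ lowers $z_i$ by $(y_i-x_i(\tau_i))^+$ and leaves $z\ge x(\tau_i)$. By (1) and DR-submodularity, the tracked quantity falls by at most

$$p_i(\tau_i)\,(y_i-x_i(\tau_i))^+\le p_i(\tau_i)\,y_i\left(1-\frac{s_i(\tau_i)}{2u_i}\right)\le m_iy_i.$$

Here we used $x_i\ge s_i/2$ and $s_i,y_i\le u_i$.

At time $t$, after all releases, $z-x$ is supported on $N$, where $z_i-x_i\ge\sigma y_i$. Therefore (1) gives

$$\frac{f(z)}\sigma\le\frac{f(x)}\sigma-\sigma\langle q,y\rangle=\sigma\big(\langle q,u-y\rangle+\rho\big).$$

Adding the losses at the releases proves (5). ∎

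## B PROOF OF THE ITERATION-COMPLEXITY THEOREM

Section B.1 establishes the model invariants and counts iterations. Section B.2 bounds the gain in one epoch, and Section B.3 sums the gains. In Sections B.2 and B.3, constants in $O(\cdot)$ do not depend on $\kappa_0$ until it is fixed at the end.

During the epochs $\sigma\ge\kappa/2$, so $|\tilde\Psi-\Psi|\le4\eta/\kappa$. Since $\sum_k\theta^{|k|}\le199$ and the schedule is symmetric,

$$\ell_0\ge\frac1{250},\qquad w_{\pm K}\le\theta^K\le\frac{\kappa^2}{n^2},\qquad t_k\ge\frac12\quad(k\ge1). \tag{7}$$

### B.1 Model invariants

Let $\rho_k^0$ be the initial value of $\hat\rho$ in epoch $k$.

**Lemma B.1.** *Each $m^k$ is a record at time $t_k$, and $0\le m^{k+1}\le m^k$. Each epoch has at most $B-1$ failed steps and at most $B$ iterations. Within an epoch, $\hat m$ and $\hat\rho$ are nonnegative and nonincreasing. Their final values in epoch $k$ satisfy*

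$$\hat m\ge2m^{k+1}-m^k-2^{-K}m^k,\qquad \hat\rho\ge\theta\rho(t_k^*)-\theta^K\rho_k^0 \tag{8}$$

*for some $t_k^*\in[t_k,t_{k+1}]$.*

*Proof.* By (1), $x_i\,\partial_if(x)\le f(x)-f(x-x_ie_i)\le f(x)$. Since $x_i(\kappa)\ge\kappa c_i/2$, we have $m^{-K}\ge p(\kappa)$. Thus $m^{-K}$ is a record.

When DIAGNOSE returns $i$, Proposition 3.3(b) gives

$$p_i(t')\left(1-\frac{s_i'}{2u_i}\right)\le\hat m_i\left(1-\frac{(s_i')^2}{4u_i^2}\right)\le\hat m_i.$$

So the update preserves the record property. After $j$ returns of $i$ in the epoch, $\hat m_i=(1-2^{j-K})m_i^k$. This is zero at $j=K$, after which $i$ cannot be returned again. Following any return, $\hat m_i=2m_i^{k+1}-m_i^k$. If $i$ is never returned, the first inequality in (8) is an equality in that coordinate.

Initially $\hat\rho\ge\rho(t_k)$. Each return of "reserve" identifies a time at which $\rho$ is below the current $\hat\rho$. Take $t_k^*$ to be the last such time, or $t_k$ if there is none. With at most $K$ returns, the final value satisfies $\hat\rho\ge\theta\rho(t_k^*)$. With $K+1$ returns, $\rho(t_k^*)<\theta^K\rho_k^0$ and $\hat\rho=0$. No further return is then possible, because $\rho\ge0$.

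This proves (8) and bounds the number of failures by $nK+K+1=B-1$. Every iteration except possibly the last contains a failure. ∎

The total number of iterations is at most $(2K+1)B=O(n\log^2n)$.

### B.2 Gain in one epoch

Fix an optimal point $y$. Let $\lambda_k\ge0$ be the value $\lambda(y)$ under the final model of epoch $k$.

**Lemma B.2.** *For every epoch,*

$$\Psi(t_{k+1})-\Psi(t_k)\ge(1-3\kappa)\,w_k\lambda_k-O(n\eta\kappa^{-3}).$$

*Proof.* Consider an iteration with velocity $v$ whose accepted steps have total duration $\Delta\le1$. Write $\lambda=\lambda(v)$. The choice of $v$ and the monotonicity of the model give $\lambda\ge\lambda_k$.

After $j$ steps of this iteration, $s_i'\ge j\delta v_i$. Omitting the last term of (6), the accepted quotas therefore sum to at least

$$\Delta\lambda+\frac{\Delta^2}4\sum_i\frac{\hat m_iv_i^2}{u_i}+(1-\theta)\Delta\big(\langle\hat q,u-v\rangle+\hat\rho\big). \tag{9}$$

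We claim that (9) is at least $\lambda(\Delta+\Delta^2/(200n))$, and may assume $\lambda>0$. If $\langle\hat m,v\rangle<\lambda/2$, the last term of (9) is at least $\Delta\lambda/200$, which suffices. Otherwise, use $\langle\hat m,u\rangle\le n\langle\hat m,c\rangle\le n\lambda(c)\le n\lambda$ and Cauchy–Schwarz to get

$$\sum_i\frac{\hat m_iv_i^2}{u_i}\ge\frac{\langle\hat m,v\rangle^2}{\langle\hat m,u\rangle}\ge\frac{\lambda}{4n}.$$

This proves the claim.

The probe and the failures occupy at most $B\le\kappa S$ grid steps. Hence, over the at most $B$ iterations of the epoch,

$$\sum\Delta\ge(1-\kappa)\ell_k,\qquad \sum\Delta^2\ge\frac{(1-\kappa)^2\ell_k^2}B.$$

Each accepted run has nonnegative balance, and $\Psi$ does not decrease on the other steps. Oracle errors and the omitted terms of (6) total $O(Sn\eta/\kappa)$. Thus

$$(1+\kappa)\big(\Psi(t_{k+1})-\Psi(t_k)\big)\ge(1-\kappa)^2\lambda_k\ell_k\left(1+\frac{\ell_k}{200nB}\right)-O(n\eta\kappa^{-3}).$$

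Finally, $\ell_k(1+\ell_k/(200nB))\ge w_k$. This is immediate for $k\ne0$, and follows for $k=0$ from (7) and the definition of $\xi$. ∎

### B.3 Completion of the iteration-complexity theorem

If $\Psi(1)\ge\mathrm{OPT}$, there is nothing to prove. Assume therefore that $\Psi\le\mathrm{OPT}$ throughout. Put

$$U=\mathrm{OPT}+8\eta/\kappa,\qquad M_k=\langle m^k,y\rangle,\qquad H_k=\langle\hat q^k,u-y\rangle.$$

The initializations, Proposition 3.3(a), and $\rho\ge0$ give

$$0\le M_k\le n^2U/\kappa,\qquad \rho_k^0\le U/\kappa,\qquad 0\le H_k\le U/\kappa. \tag{10}$$

Write $M_k=\mathrm{OPT}+X_k-Y_k$, where $X_k=(M_k-\mathrm{OPT})^+$ and $Y_k=(\mathrm{OPT}-M_k)^+$. By Lemma B.1, $Y_k$ is nondecreasing.

Let $k<K$, and apply Lemma 3.2 at time $t_k^*$ with the record $m^k$. Since $1/\sigma(t_k^*)\ge1+t_k/2$,

$$\langle q(t_k^*),u-y\rangle+\rho(t_k^*)\ge(1+t_k/2)\,Y_k.$$

Proposition 3.3(a) for epoch $k+1$ bounds the first term by $H_{k+1}+E_k$, where $E_k=16n^2\eta S/(\kappa\ell_{k+1})$. Substituting into (8), and using (7) and (10), yields

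$$\lambda_k\ge2M_{k+1}-M_k+\theta H_k-\theta^2H_{k+1}+\theta^2(1+t_k/2)Y_k-2\kappa U-E_k. \tag{11}$$

Multiply (11) by $w_k$, sum over $-K\le k<K$, and collect the terms in $H$, $X$, and $Y$.

*Terms in $H$.* For $-K<k<K$, the coefficient of $H_k$ is $\theta(w_k-\theta w_{k-1})\ge0$. The only negative term is $-\theta^2w_{K-1}H_K$, which is at least $-O(\kappa U)$.

*Terms in $X$.* For $-K<k<K$, the coefficient of $X_k$ is $2w_{k-1}-w_k\ge0$. The only negative term is $-w_{-K}X_{-K}\ge-\kappa U$.

*Terms in $Y$.* For $k<K$, the coefficient of $Y_k$ is at least

$$w_k\big(1+\theta^2(1+t_k/2)-2/\theta\big).$$

This is at least $-0.05\,w_k$ for $k\le0$. By (7), it is at least $0.2\,w_k$ for $k\ge1$. Since $Y_k$ is nondecreasing, these terms sum to at least

$$Y_0\Big(0.2\sum_{k=1}^{K-1}w_k-0.05\sum_{k=-K}^{0}w_k\Big)\ge0.$$

The remaining term is $-2w_{K-1}Y_K\ge-O(\kappa U)$.

We also have $w_kE_k=O(n^2\eta\kappa^{-3})$ and

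$$\sum_{k<K}w_k=1-2\kappa+\xi\ell_0-w_K\ge1+\frac{\xi}{250}-3\kappa.$$

Summing Lemma B.2 over $k<K$ therefore gives

$$\Psi(1)\ge\Big(1+\frac{\xi}{250}-O(\kappa)\Big)\mathrm{OPT}-O(Kn^2\eta\kappa^{-3}).$$

Because $\kappa/\xi\to0$ uniformly in $n$ as $\kappa_0\to0$, we can fix $\kappa_0$ so that the coefficient of $\mathrm{OPT}$ is at least one. The last term is then $O(n^{12}\eta)$. Multiplying by $(1-h)/4$ proves Theorem 3.4. ∎

## C ACCURACY OF THE CONSTRUCTIONS

*Proof of Proposition 3.3(a).* Let $D_i$ be the difference quotient computed from exact values. By (1) and DR-submodularity,

$$\partial_if(x(t_k))\ge D_i\ge\partial_if(x(t_k+\delta)).$$

Hence $q_i(t)\le D_i^-/\sigma(t_k)\le q_i(t')$ whenever $t\le t_k$ and $t'\ge t_k+\delta$. Since $|\tilde D_i-D_i|\le4\eta/(\delta c_i)$,

$$\hat q_i\le\frac{D_i^-}{\sigma(t_k)}\le\hat q_i+\frac{16\eta}{\kappa\delta c_i}.$$

Both assertions follow, using $0\le u_i-y_i\le nc_i$. ∎

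*Proof of Proposition 3.3(b).* Suppose DIAGNOSE returns $i$. Then $Z(i)<Z(i-1)$, which forces $\hat m_i>0$. It also shows that the true change in $f$ from raising coordinate $i$ is less than $\delta\sigma'\hat p_iv_i/2$. By (1) and DR-submodularity, that change is at least $\delta v_i\,\partial_if(x')/2$. Thus $v_i>0$ and $\partial_if(x')/\sigma'<\hat p_i$. Since $\hat p_i>0$, we obtain $p_i(t')<\hat p_i$.

Now suppose it returns "reserve". Primes denote values at the end of the step. Use $Z(n)\ge0$ for the coordinates in $A_n$ and (1) for the others to get

$$f(x')-f(x)\ge\frac{\delta\sigma'}2\big(\langle\hat p,v\rangle-\langle q',v\rangle\big)-2(n+1)\eta.$$

Since $\sigma=\sigma'+\delta/2$,

$$\frac\sigma{\sigma'}(\Psi'-\Psi)=\frac{2(f(x')-f(x))}{\sigma'}+\frac{\delta f(x')}{(\sigma')^2}.$$

Moreover, $\Psi'\ge\Psi$, and $\sigma/\sigma'\le1+\kappa$ because $\delta\le\kappa^2$. Therefore

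$$(1+\kappa)(\Psi'-\Psi)\ge\delta\big(\langle\hat p,v\rangle+\langle q',u-v\rangle+\rho'\big)-\frac{8(n+1)\eta}\kappa.$$

On the other hand, the balance decreases across a failed step, so

$$(1+\kappa)(\Psi'-\Psi)<\delta\big(\langle\hat p,v\rangle+\langle\hat q,u-v\rangle+\hat\rho\big)-\frac{(32n-16)\eta}\kappa.$$

Part (a) gives $q'\ge\hat q$, and $32n-16\ge8(n+1)$. Comparing the two displays proves $\rho'<\hat\rho$. ∎

## D PROOF OF THE VALUE-ORACLE COMPLEXITY BOUNDS

### D.1 Upper bounds

*Proof of Theorem 4.1.* Theorem 3.4 and the count in Section 4 give a budget of $Q=O(n\log^3n)$ values. This proves the exact case.

For the stochastic case, take $\eta=\epsilon/(Cn^{12})$. Answer each new query by a median of means of $O((1+V\eta^{-2})\log(2Q/\beta))$ fresh observations. Conditionally on the past, its error exceeds $\eta$ with probability at most $\beta/Q$. If the query or iteration budget would be exceeded, stop and output $\underline x$. By a union bound, all answers are $\eta$-accurate with probability at least $1-\beta$, and Theorem 3.4 then applies. ∎

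### D.2 Lower bounds

The argument is a standard change of measure from adaptive sensing (Arias-Castro et al., 2013).

*Proof of Theorem 4.2.* Put $d=n-1$ and $\alpha=(1-h)/4$, and take

$$\mathcal P=\Big\{x\in[0,1]^d:\sum_ix_i\le1\Big\}\times[h,1].$$

The objectives are $f(x)=\sum_{i\le d}a_ix_i$. Let $I$ be uniform on $\{1,\dots,d\}$, and suppose the algorithm uses at most $Q$ queries.

*Exact values.* Draw

$$a=\mathbf 1+\frac{\zeta}{\sqrt{8\log d}}+\Lambda e_I,\qquad \zeta\sim N(0,I_d),\qquad \Lambda=\frac8\alpha.$$

With probability at least $1-2d^{-3}$, we have $\|\zeta\|_\infty\le\sqrt{8\log d}$. On this event $f$ is nonnegative, $\mathrm{OPT}\ge\Lambda$, and $f(\hat x)\le2+\Lambda\hat x_I$. Success then forces $\hat x_I\ge3\alpha/4$. On inadmissible objectives, let the algorithm stop within $Q$ queries and output some feasible point. For large $n$, it follows that $\mathbb E\hat x_I\ge\alpha/3$.

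Fix the algorithm's random bits. By Gram–Schmidt, its answers are equivalent to measurements $\langle a,z_j\rangle$ along at most $Q$ adaptively chosen orthonormal vectors. Let $P_i$ be the law of the transcript given $I=i$, and let $P_0$ be its law without the term $\Lambda e_I$.

Conditionally on the past, each measurement is Gaussian with variance $1/(8\log d)$. Its means under $P_0$ and $P_i$ differ by $\Lambda z_{j,i}$. The chain rule gives

$$\frac1d\sum_i\mathrm{KL}(P_0\|P_i)=\frac{4\Lambda^2\log d}d\,\mathbb E_0\sum_j\|z_j\|^2\le\frac{4\Lambda^2Q\log d}d.$$

Since $\sum_{i\le d}\hat x_i\le1$, Pinsker's and Jensen's inequalities yield

$$\mathbb E\hat x_I\le\frac1d+\sqrt{\frac{2\Lambda^2Q\log d}d}.$$

This bound persists after averaging over the random bits. Hence $Q=\Omega(n/\log n)$.

*Noisy values.* Take $a=\Lambda e_I$ with $\Lambda=4\epsilon/\alpha$, and add independent $N(0,V)$ noise to every answer. Success again forces $\hat x_I\ge3\alpha/4$. Compared with the zero objective, each query contributes at most $\Lambda^2/(2V)$ to the divergence. The same argument gives

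$$\frac{3\alpha}8\le\mathbb E\hat x_I\le\frac1d+\sqrt{\frac{Q\Lambda^2}{4V}},$$

so $Q=\Omega(V\epsilon^{-2})$. ∎
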